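# Scaling and Squaring without Backward Steps: the Cost of the Exponential of a Perturbed Dissipative Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many dense matrix products are needed to approximate $e^{D+B}$ in exact arithmetic when linear operations with the matrices $e^{tD}$, $t\ge0$, are not counted. The matrix $D$ is only assumed to satisfy $\|e^{tD}\|\le1$ in some operator norm. It may be arbitrarily large, non-normal and defective. If $\|B\|\le\beta$ and $\|e^{t(D+B)}\|\le M$ for $0\le t\le 1$, we show that accuracy $u$ is reached with
$$\log_2\beta+O\big(\sqrt L\,\log^2L\big),\qquad L=\log_2(\beta M/u),$$
products, independently of $D$ and of the dimension. For $\|B\|\le1$, the error after $s$ products is thus at most $2^{-s^{2-o(1)}}$. The exponent $2$ is optimal among schemes with fixed coefficients, no backward steps and at most $2s$ time scales. In contrast, every splitting method has worst-case error at least $2^{-s}/(8\pi)$, even with complex coefficients and arbitrary commutators that are linear in $B$.

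## 1. Introduction

The standard way to compute a matrix exponential is to approximate $e^{A/2^s}$ by a Taylor or Padé method and to square the result $s$ times [9]. The cost is measured in dense matrix products and grows like $\log_2\|A\|$.

Bader, Blanes and Seydaoğlu [2] considered matrices $A=D+B$ for which multiplication by $e^{tD}$ is cheap and $B$ is a dense perturbation. They replaced the first squarings by steps $X\mapsto Xe^{aD}X$, whose parameters cost nothing, and corrected $B$ by cheap commutators. This saves products at low and medium accuracy. The number of squarings still grows with $D$, however, and they found Padé methods difficult to improve on at high accuracy. Their work raises the question of how many dense products are really needed once operations with $e^{tD}$ are free.

We address this question for all *dissipative* $D$, meaning that $\|e^{tD}\|\le1$ for $t\ge0$ in some operator norm. Examples are generators of Markov chains, upwind discretizations of transport, and damped oscillators. For such matrices one cannot rely on an eigenbasis, or on a sector containing the numerical range. Backward steps are also excluded, since $\|e^{-tD}\|$ can be as large as $e^{t\|D\|}$.

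For $\|B\|\le1$, an elementary method is to square the first two terms of the Dyson series. Its error after $s$ products is $O(2^{-s})$, uniformly in $D$. Higher classical order does not improve this rate.

- Error bounds for splitting methods involve norms of $D$ or of its commutators with $B$ [7]. This includes the recent formulas of polynomial length of Murota, Dai and Koczor [12], which also use backward steps.
- For bounded perturbations of a semigroup, the Trotter formula need not converge in operator norm at all [13].
- Interaction-picture methods [5, 11] reach high order in $B$ for skew-Hermitian $D$. They rest on iterated integrals, whose evaluation with few dense products is precisely our problem.

We know of no earlier bound of the form $o(\log(1/u))$ that is uniform over dissipative $D$.

We show that the Dyson series can be summed up to order $k$, with negligible error, using $O(k\log^4k)$ products. Scaling and squaring then gives the bound in the abstract. The idea is to remove the rapidly varying part of $B$ by a change of variables. This requires conjugations $e^{rD}Xe^{-rD}$, and hence backward steps. We therefore attach two extra units of time to every occurrence of $B$, which pay for all the conjugations. A Lagrange inversion formula removes the extra time exactly.

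Several ingredients are classical. The change of variables is a form of Friedrichs' method of similar operators [3]. The inversion formula is a version of the spectral decomposition of delay equations through their bilinear form [10]; see also [8] for noncommutative Lagrange inversion and [14] for related matrix equations in queueing theory. We also use relaxed multiplication of power series [15], block exponentials and doubling for integrals [16], and the arithmetic-geometric mean [1, 4, 6]. What is new is the use of a delay to eliminate backward steps, the resulting cost bound, and the lower bounds.

Section 2 describes the cost model and states the results. Section 3 derives an exact formula for the truncated Dyson series, which Section 4 turns into a scheme. Section 5 contains the error analysis and Section 6 the lower bounds. Section 7 concludes, and the appendix treats the scalar exponential.

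## 2. Computational cost of forward schemes

### 2.1. The cost model

A *forward scheme* starts from $I$ and $B$ and performs finitely many of the operations below. The scalars, the times $t\ge0$ and the finite complex measures $\mu$ are fixed in advance and do not depend on $D$, $B$ or the dimension.

| Operation | Result | Cost |
|---|---|---|
| Linear combination | $\alpha X+\gamma Y$ | 0 |
| Average of length $t$ | $\int_{[0,t]}e^{rD}Xe^{(t-r)D}\,d\mu(r)$ | 0 |
| Product | $XY$ | 1 |

The maps $X\mapsto e^{tD}X$ and $X\mapsto Xe^{tD}$ are averages. Section 2.3 shows that all the averages we use reduce to these two.

Every computed matrix is a superposition of *words* $e^{t_0D}Be^{t_1D}\cdots Be^{t_mD}$ with $t_j\ge0$. The *duration* of a word is $\sum t_j$. The inputs have duration $0$, a linear combination collects the durations of its terms, an average adds $t$ to them, and a product adds those of its factors.

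The number of *time scales* of a scheme is the number of intervals $(2^{-j-1},2^{-j}]$, $j\ge0$, that contain a duration of a factor of some product. If each factor has a single duration, a scheme with $s$ products has at most $2s$ time scales. This covers splitting methods and modified squarings with nonnegative steps in $D$ and Taylor polynomials for $e^{bB}$, as well as their extrapolations.

Let $\beta\ge1$, $M\ge e$ and $0<u\le\frac12$. A scheme $F$ is *$(\beta,M,u)$-accurate* if $\|F(D,B)-e^{D+B}\|\le u$, in every dimension and every operator norm, whenever
$$\|e^{tD}\|\le1\quad(t\ge0),\qquad\|B\|\le\beta,\qquad\|e^{t(D+B)}\|\le M\quad(0\le t\le1).$$
For $\beta=1$ the last condition follows from the other two.

### 2.2. Main results

Unless stated otherwise, $C$ and all implied constants are absolute.

**Theorem 1.** *Let $L=\log_2(\beta M/u)$. There is a $(\beta,M,u)$-accurate forward scheme whose numbers of products and of time scales are both at most*
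$$\log_2\beta+C\sqrt L\,\log^2L .$$

**Theorem 2.** *If a $(\beta,M,u)$-accurate forward scheme has at most $s\ge1$ products and at most $q$ time scales, then*
$$s\ge\log_2\beta-2\qquad\text{and}\qquad 4s(q+1)\log_2(12s)\ge\log_2(1/u).$$

In particular, if $M$ and $1/u$ are bounded by fixed powers of $\beta$, the least cost among all forward schemes is $(1+o(1))\log_2\beta$ as $\beta\to\infty$. Taking $\beta=1$ gives the rate of convergence.

**Corollary 3.** *Let $u_s$ be the infimum of the worst-case error, over dissipative $D$ and $\|B\|\le1$, among forward schemes with at most $s$ products and $2s$ time scales. For large $s$,*
$$2^{-Cs^2\log s}\le u_s\le2^{-s^2/(C\log^4s)} .$$

For comparison, consider splitting methods of the general form
$$e^{a_0D}f_1\big(\varphi_1(\mathrm{ad}_D)B\big)e^{a_1D}\cdots f_m\big(\varphi_m(\mathrm{ad}_D)B\big)e^{a_mD},\tag{2.1}$$
where $m\ge1$, $a_j\in\mathbb C$, the $f_j$ are analytic at $0$, and the $\varphi_j$ are arbitrary functions. This includes the modified, processed and Padé-based splittings of [2]. Even if all stages are supplied free of charge, $s$ products only allow $m\le2^s$.

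**Theorem 4.** *For every method (2.1) there are a diagonal skew-Hermitian $D$ with $\|D\|_2=4\pi m$ and a matrix $B$ with $\|B\|_2=1$ for which the error in the spectral norm is at least $1/(8\pi m)$.*

### 2.3. Computational cost of the averages

The measures in our schemes consist of finitely many atoms and piecewise polynomial densities. It therefore suffices to evaluate $I_j(t)=\int_0^tr^je^{rD}Xe^{(t-r)D}dr$, and
$$I_j(2t)=I_j(t)e^{tD}+e^{tD}\sum_{l=0}^j\binom jl t^{j-l}I_l(t).$$
Start this recurrence at $t_0=2^{-\nu}t$ with the values $t_0^{j+1}e^{t_0D}X/(j+1)$. This amounts to rounding $r$ in the exponentials to a multiple of $t_0$, which changes the integrand by at most $2t_0r^j\|D\|\|X\|$.

A fixed scheme is a finite composition of maps that are Lipschitz on bounded sets, uniformly over dissipative $D$. Hence, for an additional error $u$, all averages in Theorem 1 can be replaced by
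$$C(\beta,M,u)\log(2+\|D\|)$$
linear combinations and multiplications by matrices $e^{tD}$ with $t\ge0$. As in [2], these operations are neglected.

### 2.4. Computational cost of power series

We recall relaxed multiplication [15], which does not require the coefficients to commute.

**Lemma 5.** *Let $P=\sum_{i\ge1}\zeta^iP_i$ and $Q=\sum_{j\ge1}\zeta^jQ_j$. The coefficients $(PQ)_m$, $m\le k$, can be computed successively with at most $4k\log_2k$ products, in such a way that $(PQ)_m$ only uses coefficients of index less than $m$.*

*Proof.* Partition the index pairs $(i,j)$ into the squares
$$[l2^a,(l+1)2^a)\times[l'2^a,(l'+1)2^a),\qquad a\ge0,\quad\min(l,l')=1.$$
A square is first needed for $m=(l+l')2^a$, which exceeds every index in it. Its contribution is a product of two polynomials with $2^a$ coefficients. By evaluation and interpolation at scalar points, this takes fewer than $2^{a+1}$ products. There are at most $\log_2k$ relevant values of $a$, each with at most $2k/2^a$ squares. ∎

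## 3. The algebra of perturbed systems: a delayed Dyson series

Throughout Sections 3–5, $k$ is a sufficiently large integer and $K=k^4$.

### 3.1. Words and filters

We identify a finite complex measure $X_m$ on $\mathbb R^{m+1}$ with the formal expression
$$\int e^{t_0D}Be^{t_1D}\cdots Be^{t_mD}\,dX_m(t_0,\dots,t_m).$$
Negative times are allowed here. Let $\mathcal A$ consist of the series $X=\sum_{m\le k}\zeta^mX_m$, multiplied by concatenating words and discarding powers beyond $\zeta^k$. It is a Banach algebra with the norm
$$|X|=\sum_m32^{-m}\|X_m\|_{\rm TV},$$
where TV denotes total variation. We write $U_t=e^{tD}\in\mathcal A$. Thus $|U_t|=1$ for all real $t$, and $|\zeta B|=1/32$. Integrals of measures over parameters are taken setwise. Matrices over $\mathcal A$ carry the maximum row sum norm.

Two facts connect $\mathcal A$ with matrices.

**(F1)** If $X_m$ is supported in $[0,\infty)^{m+1}$, $D$ is dissipative and $\|B\|\le1$, then $\|X_m(D,B)\|\le\|X_m\|_{\rm TV}$.

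**(F2)** If $D=i\,\mathrm{diag}(\xi_0,\dots,\xi_m)$ and $B$ is the upper shift, the $(0,m)$ entry of $X_m(D,B)$ is the Fourier transform of $X_m$ at $\xi$. Identities in $\mathcal A$ may therefore be verified on diagonal skew-Hermitian matrices $D$. Formulas containing $D$ itself are understood in this sense.

The *mirror image* $X'$ is obtained by reversing all words, so that $X'(D,B)=X(D^T,B^T)^T$. We have $|X'|=|X|$ and $(XY)'=Y'X'$.

If $W_0=0$ and $x\ge0$, the Dyson series in $W$ defines $e^{x(D+W)}\in\mathcal A$. It gives
$$|e^{x(D+W)}|\le e^{x|W|},\qquad|e^{x(D+W)}-e^{x(D+\tilde W)}|\le xe^{x\max(|W|,|\tilde W|)}|W-\tilde W|.\tag{3.1}$$

For $f\in L^1(\mathbb R)$ define the *filter*
$$f\star Z=\int f(r)U_rZU_{-r}\,dr,\qquad\text{so that}\quad|f\star Z|\le\|f\|_1|Z|.$$
For $0<\rho\le\frac12$, let $\phi_\rho$ be the density of $\rho$ plus the sum of $K$ independent variables uniform on $[0,\rho/K]$. Put $\psi_\rho(r)=\int_r^\infty\phi_\rho$ for $r\ge0$, and $\psi_\rho(r)=0$ for $r<0$. These functions are supported in $[\rho,2\rho]$ and $[0,2\rho]$, respectively, and have $L^1$ norm at most $1$. Moreover $\|\phi_\rho^{(K)}\|_{\rm TV}\le(2K/\rho)^K$. Integration by parts gives
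$$[\psi_\rho\star Z,D]=Z-\phi_\rho\star Z.\tag{3.2}$$

### 3.2. An inversion formula

Let $\Delta_m(t)$ be the coefficient of $\varepsilon^m$ in $e^{t(D+\varepsilon B)}$. The next result recovers these terms from a problem in which each $B$ carries two extra units of time.

**Proposition 6.** *Let $S,W\in\mathcal A$ with $S_0=I$ and $W_0=0$. Put $H=D+W$ and $H'=D+W'$, and suppose that*
$$SH=DS+\zeta BSe^{2H}.\tag{3.3}$$
*Define*
$$\Gamma=S'S-\zeta\int_0^2e^{(2-x)H'}S'BSe^{xH}dx.\tag{3.4}$$
*Then*
$$\Delta_m(2k)=[\zeta^m]\;Se^{2(k-m)H}\Gamma^{-1}S',\qquad0\le m\le k.\tag{3.5}$$

*Proof.* By (F2) we may work with matrices, modulo $\zeta^{k+1}$. Put $\Lambda(w)=w-D-\zeta e^{2w}B$. Expanding $\Lambda^{-1}$ in $\zeta$ and integrating around the spectrum of $D$ gives
$$\Phi(x):=\frac1{2\pi i}\oint e^{xw}\Lambda(w)^{-1}dw=\sum_m\zeta^m\Delta_m(x+2m).$$
This function satisfies $\partial_x\Phi(x)=D\Phi(x)+\zeta B\Phi(x+2)$. By induction on the power of $\zeta$, a solution of this equation is determined by its value at $0$. By (3.3), $Se^{xH}$ is a solution. Hence $\Phi(x)=Se^{xH}Q$ with $Q=S^{-1}\Phi(0)$.

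The mirror image of (3.3) is $H'S'=S'D+\zeta e^{2H'}S'B$. It implies
$$(w-H')\Big(S'-\zeta\int_0^2e^{(2-x)H'}e^{xw}dx\;S'B\Big)=S'\Lambda(w).$$
Multiply by $(w-H')^{-1}$ on the left and by $\Lambda(w)^{-1}$ on the right, and integrate over the same contour. We obtain
$$S'\Phi(0)-\zeta\int_0^2e^{(2-x)H'}S'B\,\Phi(x)\,dx=S',$$
that is, $\Gamma Q=S'$. Since $\Gamma_0=I$, we have $\Phi(x)=Se^{xH}\Gamma^{-1}S'$. Now take $x=2(k-m)$. ∎

### 3.3. Solutions with a smooth perturbation

Equation (3.3) leaves enough freedom to choose $W$ as the output of a smooth filter. Let $\rho$ and $\tau$ be the largest powers of two with
$$\rho\le\frac1{3k},\qquad\tau\le\frac{\rho}{8k}.$$
Consider the system
$$\begin{gathered}X=\psi_\rho\star Z,\qquad W=\phi_\rho\star Z,\qquad S=I+X,\qquad E=e^{D+W},\\ Z=\zeta BSE^2-XW.\end{gathered}\tag{3.6}$$
With $Z_0=0$, it determines $Z_1,Z_2,\dots$ successively. By (3.2),
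$$SH-DS=W+[X,D]+XW=Z+XW,$$
so (3.3) holds.

We treat the integral in (3.4) in the same way. With $R_0=0$, solve
$$N=\zeta S'BS,\qquad Y=\psi_\tau\star R,\qquad V=\phi_\tau\star R,\qquad R=N-YW+W'Y.\tag{3.7}$$
Then (3.2) gives $N=YH-H'Y+V$. Consequently the integral $J=\int_0^1e^{(1-x)H'}Ne^{xH}dx$ equals
$$J=YE-E'Y+\big(e^{D+\mathbf W}\big)_{12}U_{-\rho/2},\qquad\mathbf W=\begin{pmatrix}W'&VU_{\rho/2}\\0&U_{-\rho/2}WU_{\rho/2}\end{pmatrix}.\tag{3.8}$$
Indeed, the term $YH-H'Y$ contributes a total derivative, and the $(1,2)$ block of the exponential is $\int_0^1e^{(1-x)H'}Ve^{xH}dx\,U_{\rho/2}$. The factors $U_{\pm\rho/2}$ will be needed in Section 4.3.

Since $N'=N$, we have $J'=J$. Splitting the integral in (3.4) at $x=1$ gives
$$\Gamma=S'S-JE-(JE)'.\tag{3.9}$$
Finally, summing (3.5) over $m$ gives
$$\sum_{m=0}^k\Delta_m(2k)=[\zeta^k]\;S\,(I-\zeta E^2)^{-1}\Gamma^{-1}S'.\tag{3.10}$$
In this last formula, $\zeta$ is simply a formal variable and no longer counts the letters $B$.

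## 4. Forward schemes for scaling and squaring

Formulas (3.6)–(3.10) contain two exponentials, $e^{D+W}$ and $e^{D+\mathbf W}$. We first replace them by short polynomial programs, and then remove all negative times.

### 4.1. The exponential of a smooth perturbation

The following scalar fact is proved in the appendix.

**Lemma 7.** *For large $K$ there is a polynomial $p$, computable with $r=O(\log^3K)$ multiplications and linear combinations, such that $|p(z)-e^z|\le2^{-K}$ for $|z|\le K$.*

Let $\delta$ be the largest power of two with $\delta\le\tau/(2^{r+4}K^2)$. Then $\log_2(1/\delta)=O(\log^3k)$.

We shall reduce $\delta D$ modulo $2\pi i$, using two overlapping branches of the logarithm. Let $\chi$ be the density of a sum of $K$ independent variables uniform on $[-\frac1{4K},\frac1{4K}]$. It is even and supported in $[-\frac14,\frac14]$, and
$$|\hat\chi(\nu)|\le\min\{1,(4K/|\nu|)^K\}.$$
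For $j=0,1$ define two $2\pi$-periodic functions:

- $g_j$ is the convolution of $\chi$ with the periodic function equal to $i\xi$ for $|\xi-j\pi|<\pi$;
- $v_j$ is the convolution of $\chi$ with the periodic indicator of $|\xi-j\pi|<\pi/2$.

Then $v_0+v_1=1$. Since $\pi/2-1/2>1$, we also have:
$$\text{if }v_j(\xi_0)\ne0,\text{ then }g_j(\xi)-i\xi\text{ is a constant in }2\pi i\mathbb Z\text{ for }|\xi-\xi_0|\le1.\tag{4.1}$$

From their Fourier coefficients form
$$G_j=\sum_\nu\hat g_j(\nu)U_{\nu\delta},\qquad P_j=\sum_\nu\hat v_j(\nu)U_{\nu\delta},$$
and let $\tilde G_j,\tilde P_j$ be the partial sums over $|\nu|\le8K$. The coefficients are $O(|\hat\chi(\nu)|/(1+|\nu|))$. Hence all these elements have norm $O(\log K)$, and the truncation errors are $O(2^{-K})$.

Let $T$ be the series
$$p(\tilde G_0+\delta W)\tilde P_0+p(\tilde G_1+\delta W)\tilde P_1$$
with its constant term in $\zeta$ replaced by $U_\delta$. Our approximation to $e^{D+W}$ is
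$$\mathcal E(W)=T^{1/\delta},\tag{4.2}$$
computed by squaring. It takes $O(\log^3k)$ products of series, and its constant term is $U_1$. The same definition applies to $2\times2$ matrices over $\mathcal A$.

### 4.2. The scheme and its cost

Replace the exponentials in (3.6) and (3.8) by $\mathcal E(W)$ and $\mathcal E(\mathbf W)$, and evaluate (3.6)–(3.10) one coefficient at a time. Mirror images are obtained by also running the mirrored program, which at most doubles the cost. The two inverses are computed from $(I-Q)^{-1}=I+Q(I-Q)^{-1}$, where $Q_0=0$.

The constant term of every series is a finite combination of elements $U_t$ that is known in advance. Multiplication by it is a linear operation. Only products of series without constant terms remain, and we evaluate these by Lemma 5. There are $O(\log^3k)$ of them, so the total number of products of coefficients is $O(k\log^4k)$.

### 4.3. Elimination of backward steps

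**Proposition 8.** *The computation of Section 4.2 can be carried out by a forward scheme with $O(k\log^4k)$ products in which all durations are multiples of $\delta$.*

*Proof.* We say that a coefficient $Q_m$, $m\ge1$, has *margins* $(a,b)$ if the forward scheme has computed $U_{-a}Q_mU_{-b}$. Margins may be negative. Constant terms are kept as formal expressions. The following rules use only forward operations.

1. Margins can be lowered, and coefficients with equal margins can be combined linearly.
2. Left multiplication by a finite combination of $U_t$ with $t\ge t_0$ adds $t_0$ to the left margin, and likewise on the right.
3. A filter supported in $[r_0,r_1]$ changes $(a,b)$ into $(a+r_0,b-r_1)$. It is an average of length $r_1-r_0$.
4. Coefficients with margins $(a,b)$ and $(c,d)$ can be multiplied if $b+c\ge0$. This takes one product, and the result has margins $(a,d)$.

All margins assigned below are nonincreasing in $m$. The blocks in Lemma 5 can therefore be formed by rules 1 and 4 when first needed, and reused afterwards.

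*The map $\mathcal E$.* Suppose that $W_1,\dots,W_m$ have margins $(a,b)$ with $a,b\ge\tau$. After $i$ multiplications in the program for $p$, the constant terms only contain $U_t$ with $|t|\le2^i\cdot8K\delta$. The total loss of margin on either side, including the multiplication by $\tilde P_j$, is thus at most $2^r\cdot8K\delta\le\tau$. Margins stay nonnegative, so every product is allowed. The squarings lose nothing, since their constant terms have positive times. Hence $\mathcal E(W)_m$ has margins $(a-\tau,b-\tau)$.

*System (3.6).* Put $b_m=2-3\rho m$, so that $b_m\ge1$ for $m\le k$. We claim the margins
$$Z_m:(0,b_{m-1}),\qquad X_m:(0,b_m+\rho),\qquad W_m:(\rho,b_m+\rho),\qquad E_m:(\rho/2,b_m).$$
The first holds for $Z_1=BU_2$. Given $Z_m$, rule 3 yields $X_m$ and $W_m$, and the preceding paragraph yields $E_m$. Then
$$Z_{m+1}=B(SE^2)_m-(XW)_{m+1}$$
has margins $(0,b_m)$, which closes the induction. Mirror images have their two margins interchanged.

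*System (3.7).* The coefficients of $N$ have margins $(0,0)$. The same induction gives
$$R_m:(0,-2\tau(m-1)),\qquad Y_m:(0,-2\tau m),\qquad V_m:(\tau,-2\tau m).$$
The product $YW$ is allowed because $2\tau k\le\rho/4$ and $W$ has left margin $\rho$. The product $W'Y$ is allowed because $W'$ has right margin $\rho$.

*Formulas (3.8)–(3.10).* Thanks to the factors $U_{\pm\rho/2}$, all entries of $\mathbf W$ have margins $(\tau,\tau)$. So $\mathcal E(\mathbf W)$ has margins $(0,0)$. The products $YE$ and $E'Y$ are allowed, and $J$ has margins $(0,-\rho/2)$. Since $E_0=U_1$ and each $E_m$, $m\ge1$, has left margin $\rho/2$, the product $JE$ is allowed and has margins $(0,0)$.

Thus the scheme computes the coefficients of $S,S',E,\Gamma$ themselves, and (3.10) involves no negative times. All margins, shifts and lengths of averages used above are multiples of $\delta$. ∎

## 5. Error analysis

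### 5.1. Smooth perturbations

Put $\sigma=2^{-K/2}$.

**Lemma 9.** *Let $W$ be an element of $\mathcal A$, or a $2\times2$ matrix over $\mathcal A$. Suppose that each entry has the form $f\star Z$, where $Z_0=0$, $|Z|\le1$, $\|f\|_1\le1$ and $\|f^{(K)}\|_{\rm TV}\le(2K/\tau)^K$. Then*
$$|\mathcal E(W)-e^{D+W}|\le\sigma .$$

*Proof.* Fix a probability density $\theta$ with finite absolute first moment $c_0$ and Fourier transform supported in $[-1,1]$. Let $\omega=4c_0K/\tau$, and let $\Theta$ denote convolution with $\omega\theta(\omega\,\cdot)$. Then $\|(1-\Theta)f\|_1\le(c_0/\omega)\|f^{(1)}\|_{\rm TV}$. Iterating this estimate, we find that
$$f^\circ=f-(1-\Theta)^Kf$$
satisfies $\|f-f^\circ\|_1\le2^{-K}$. Its Fourier transform vanishes outside $[-\omega,\omega]$. Let $W^\circ$ be obtained from $W$ by replacing each $f$ by $f^\circ$.

We claim that
$$e^{\delta(D+W^\circ)}P_j=e^{G_j+\delta W^\circ}P_j.\tag{5.1}$$
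By (F2), take $D=i\,\mathrm{diag}(\xi_a)$. Then $G_j$ and $P_j$ are diagonal with entries $g_j(\delta\xi_a)$ and $v_j(\delta\xi_a)$, and $W^\circ_{ab}=0$ for $|\xi_a-\xi_b|>\omega$. The $(a,b)$ entry of $e^{\mathrm{diag}(\lambda)+\delta W^\circ}$ is the sum, over paths $a=a_0,\dots,a_l=b$ with $l\le k$, of
$$\delta^lW^\circ_{a_0a_1}\cdots W^\circ_{a_{l-1}a_l}\exp[\lambda_{a_0},\dots,\lambda_{a_l}],$$
where the last factor is a divided difference. On a contributing path, every $\delta\xi_{a_i}$ lies within $k\omega\delta\le1$ of $\delta\xi_b$. If $v_j(\delta\xi_b)\neq0$, then by (4.1) the nodes on the two sides of (5.1) differ by one common multiple of $2\pi i$. The divided differences agree, which proves (5.1).

Sum (5.1) over $j$, using $P_0+P_1=I$. Replacing $G_j,P_j,W^\circ$ by $\tilde G_j,\tilde P_j,W$ changes each side by at most $K^{O(1)}2^{-K}$, by (3.1) and the bounds $|G_j|,|P_j|=O(\log K)$. By Cauchy's estimates, $p$ and $\exp$ differ by at most $2^{1-K}$ on elements of norm at most $K/2$. Inserting the exact constant term cannot increase the error. Hence
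$$|T-e^{\delta(D+W)}|\le K^{O(1)}2^{-K}.$$
Since $|e^{\delta(D+W)}|\le e^{2\delta}$, taking the power $1/\delta$ multiplies this error by $O(1/\delta)=2^{O(\log^3k)}$. The result is less than $\sigma$ for large $k$. ∎

### 5.2. The local error

**Theorem 10.** *There is an absolute constant $k_0$ such that, for every $k\ge k_0$, some forward scheme $F_k$ with $O(k\log^4k)$ products satisfies*
$$\|F_k(D,B)-e^{D+B}\|\le\|B\|^{k+1}+2^{-k^3}$$
*for all dissipative $D$ and all $\|B\|\le1$. Its nonzero durations are at least $2^{-O(\log^3k)}$.*

*Proof.* Tildes denote the quantities computed in Section 4.2. Write (3.6) as $Z=\Psi(Z)$. On the ball $|Z|\le\frac18$, $Z_0=0$, we have $|X|,|W|\le\frac18$, and (3.1) gives
$$|\Psi(Z)|\le\tfrac1{32}\cdot\tfrac98e^{1/4}+\tfrac1{64}<\tfrac1{16},\qquad\mathrm{Lip}\,\Psi\le\tfrac1{32}\cdot\tfrac{13}4e^{1/4}+\tfrac14<\tfrac12 .$$
By Lemma 9, the computed map $\tilde\Psi$ differs from $\Psi$ by $O(\sigma)$ on this ball, so it also preserves the ball. Both fixed points are reached by $k$ iterations from $0$ and therefore lie in the ball. Thus $|Z-\tilde Z|\le\frac12|Z-\tilde Z|+O(\sigma)$. It follows that $Z,S,W,E$ and $N$ are computed with error $O(\sigma)$.

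Both $N$ and $\tilde N$ have norm less than $\frac1{25}$. In the exact and the computed version of (3.7), the linear map $R\mapsto-YW+W'Y$ has norm at most $\frac14$. Hence $|R|,|\tilde R|\le\frac18$ and $|R-\tilde R|=O(\sigma)$.

Lemma 9 applies to $\tilde{\mathbf W}$, because mirroring merely reflects a filter, and filters commute with left and right multiplication by $U_t$. So $J$ and $\Gamma$ are also computed with error $O(\sigma)$. From (3.4),
$$|\Gamma-I|\le\tfrac{17}{64}+\tfrac2{25}e^{1/4}<\tfrac12,$$
so the same is true of $\Gamma^{-1}$.

Since $|E|\le e^{1/8}$, the computed right-hand sides of (3.5) differ from the exact ones by at most $C^k\sigma\le2^{-k^3}$ in total variation, summed over $m$. The exact measures are supported on nonnegative times, and so are the computed ones, by Proposition 8. We may therefore apply (F1) to their difference.

Define $F_k(D,B)$ as the output for the pair $(D/(2k),B/(2k))$. It is within $2^{-k^3}$ of $\sum_{m\le k}\Delta_m(1)$. The remaining Dyson terms have norm at most $\sum_{m>k}\|B\|^m/m!\le\|B\|^{k+1}$. All durations are multiples of $\delta/(2k)$. ∎

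### 5.3. Error propagation by squaring

*Proof of Theorem 1.* Note that $L>2$. Choose
$$k=\max\big\{k_0,\ \lceil\sqrt L/\log^2L\rceil,\ \lceil2L^{1/3}\rceil\big\},\qquad s_0=\lceil\log_2\beta+3L/k\rceil,\qquad h=2^{-s_0},$$
and square $F_k(hD,hB)$ a total of $s_0$ times.

Let $\eta=\|F_k(hD,hB)-e^{h(D+B)}\|$. Since $k^3\ge8L$ and $s_0\le4L+1$, Theorem 10 gives
$$\eta/h\le\beta(h\beta)^k+2^{s_0-k^3}\le2\beta\,2^{-3L}\le\frac{u}{2M^2}.$$
Expand the power $1/h$ in terms of the local error. Each run of exact steps has norm at most $M$, so the global error is at most
$$\sum_{j\ge1}\binom{1/h}{j}M^{j+1}\eta^j\le M\big(e^{M\eta/h}-1\big)\le2M^2\eta/h\le u .$$
The scheme has $s_0+O(k\log^4k)$ products and at most $s_0+O(\log^3k)$ time scales. Both numbers are at most $\log_2\beta+O(\sqrt L\log^2L)$. ∎

**Remark.** With strong integrals, (F1) also holds for a strongly continuous contraction semigroup on a Banach space. So Theorems 1 and 10, with exact averages, hold in operator norm for every bounded perturbation of its generator.

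## 6. Lower bounds

### 6.1. Forward schemes

A scheme with few time scales must skip a range of durations. We show that it cannot produce a long run of letters $B$ whose spacing lies in that range.

*Proof of Theorem 2.* First take scalars $D=0$ and $B=iy$, with $|y|\le\beta$. The real part of the output is a polynomial in $y$ of degree at most $2^s$, and it alternates in sign at the multiples of $\pi$. Thus $2^s\ge2\lfloor\beta/\pi\rfloor$, which gives the first inequality.

For the second, put $k=2s+1$ and $\ell=\lceil\log_2(2k)\rceil$. Divide the intervals $(2^{-j-1},2^{-j}]$, $1\le j\le(q+1)\ell$, into $q+1$ consecutive groups of $\ell$. One group contains no duration of a factor. Hence there is a number $a$ with
$$a\ge2^{-(q+1)\ell-1},\qquad2ka\le\tfrac12,$$
such that no factor has a duration in $(a,2ka]$.

We claim that the output contains no word with exactly $k$ letters $B$ and with $t_1,\dots,t_{k-1}\in(a,2a)$. Suppose that it does, and trace one derivation of this word through the scheme. All times are nonnegative, so every factor in the derivation is a contiguous subword.

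A factor with two or more letters has duration greater than $a$, and hence greater than $2ka$. It cannot fit between the first and the last letter. Therefore *every factor with at least two letters contains the first or the last letter.*

Suppose that the $i$th product of the scheme creates a subword containing the first letter but not the last. One of its factors contains neither, and so has at most one letter. The other arises by linear operations from $B$ or from an earlier product. By induction, the subword has at most $i+1$ letters. The same holds with first and last interchanged.

Some product in the derivation has the first letter in one factor and the last letter in the other. Each factor has at most $s$ letters. Thus $k\le2s$, a contradiction, and the claim follows.

Now let $D=i\,\mathrm{diag}(0,\xi_1,\dots,\xi_{k-1},0)$, let $B$ be the upper shift, and use the spectral norm. By (F2), the $(0,k)$ entry of the error is the Fourier transform of a measure $\nu$ in the variables $t_1,\dots,t_{k-1}$. Hence $\sup|\hat\nu|\le u$. On $(a,2a)^{k-1}$ the scheme contributes nothing to $\nu$, while the exact exponential has density $1-\sum t_j\ge\frac12$.

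Let $\varphi$ be the hat function of height one supported in $[a,2a]$. It is the Fourier transform of a modulated Fejér kernel of $L^1$ norm one. Consequently
$$u\ge\Big|\int\prod_{j=1}^{k-1}\varphi(t_j)\,d\nu\Big|\ge\frac12\Big(\frac a2\Big)^{2s}.$$
This gives $\log_2(1/u)\le1+2s\big((q+1)\ell+2\big)\le4s(q+1)\log_2(12s)$. ∎

The test matrices are diagonal, so this is a statement about forward schemes with fixed coefficients. It does not restrict algorithms that use the spectrum of $D$.

### 6.2. Splitting methods

*Proof of Theorem 4.* Use blocks of size $2m$, and put $\Omega=2\pi i\,\mathrm{diag}(1,\dots,2m)$ and
$$D=\begin{pmatrix}\Omega&&\\&0&\\&&\Omega\end{pmatrix},\qquad B=\begin{pmatrix}0&\Pi&0\\0&0&I\\0&0&0\end{pmatrix}.$$
The nonzero blocks of $\varphi_j(\mathrm{ad}_D)B$ are $\varphi_j(\Omega)\Pi$ and $\varphi_j(-\Omega)$. Group the terms of the $(1,3)$ block of (2.1) according to the stage that supplies $\Pi$. The block takes the form $\sum_{j=1}^m\Phi_j\Pi\Psi_j$, with diagonal matrices $\Phi_j,\Psi_j$ that do not depend on $\Pi$. It is therefore an entrywise product $R\circ\Pi$ with $\operatorname{rank}R\le m$.

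For nonzero $x,z\in2\pi i\mathbb Z$, the divided difference $\exp[x,0,z]$ equals $1/x$ if $x=z$ and vanishes otherwise. So the $(1,3)$ block of $e^{D+B}$ is $\Omega^{-1}\circ\Pi$.

Let $\Pi^T$ be the orthogonal projector onto $\ker R$. Then $\|B\|_2=1$ and $\operatorname{tr}\Pi\ge m$. The sum of the entries of the error block has modulus
$$\big|\operatorname{tr}\big((\Omega^{-1}-R)\Pi^T\big)\big|=\sum_{j=1}^{2m}\frac{\Pi_{jj}}{2\pi j}\ge\frac1{4\pi}.$$
The spectral norm of the block is at least this quantity divided by $2m$. ∎

## 7. Conclusions

When forward exponentials of a dissipative matrix $D$ are free, the number of dense products needed for $e^{D+B}$ can be bounded independently of the size, spectrum and non-normality of $D$. The accuracy enters only through $\log^{1/2+o(1)}(1/u)$. No splitting method (2.1) achieves this, and no forward scheme with at most twice as many time scales as products can improve the exponent $1/2$.

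These are complexity results. The constants have not been optimized, rounding errors have not been analyzed, and we make no claim about performance in double precision. We do not know whether the restriction on time scales can be removed from Corollary 3, or what the correct logarithmic factors are.

## Appendix. The scalar exponential

The use of the arithmetic-geometric mean for this purpose is due to Brent [6]; see also [4], and [1] for a sharper operation count with divisions. We give a proof because we need a polynomial on a complex disc.

*Proof of Lemma 7.* Put $P=4K$. It suffices to reach error $2^{-P}$ on $|z|\le1/100$. Scaling and $\lceil\log_2(100K)\rceil$ squarings then give error $O(Ke^K2^{-P})\le2^{-K}$ on $|z|\le K$.

*Reciprocals and square roots.* For $|v-1|\le\frac12$, the iterations $x\mapsto x(2-vx)$ and $x\mapsto x(3-vx^2)/2$, started at $1$, converge quadratically to $1/v$ and $v^{-1/2}$. Indeed, the residuals $d=1-vx$ and $d=1-vx^2$ become $d^2$ and $d^2(3+d)/4$, respectively. So $1/v$ and $\sqrt v$ are obtained to within $2^{-2P}$ with $O(\log P)$ multiplications.

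*The logarithm.* For $\operatorname{Re}y>0$ let
$$a_0=1,\qquad b_0=2^{-P}y,\qquad a_{j+1}=\tfrac12(a_j+b_j),\qquad b_{j+1}=\sqrt{a_j}\sqrt{b_j}.$$
Each $a_j$ and $b_j$ maps the right half-plane holomorphically into itself and is positive at $y=1$. For $|y-1|\le\frac18$, the Schwarz–Pick lemma shows that $a_j(y)/a_j(1)$ and $b_j(y)/b_j(1)$ lie within $\frac17$ of $1$. After division by known constants, all square roots can therefore be taken as above. In these normalized variables, each step has Lipschitz constant at most $2$.

Gauss's formula and the logarithmic expansion of the complete elliptic integral [4], continued analytically in $y$, give for the common limit
$$\frac{\pi}{2a_\infty}=\log(2^{P+2})-\log y+O(P2^{-2P}).$$
In particular $|a_j|\ge\frac67a_\infty(1)\ge c/P$ for an absolute $c>0$. The differences $d_j=a_j-b_j$ satisfy $d_{j+1}=\frac12(\sqrt{a_j}-\sqrt{b_j})^2$. The two square roots form an acute angle, so
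$$|d_{j+1}|\le\min\big\{|d_j|/2,\ |d_j|^2/(2|a_j|)\big\}.$$
Thus $O(\log P)$ steps give $a_\infty$ with relative error $2^{-2P}$. The errors in the square roots are amplified by at most $P^{O(1)}$. After one reciprocal we obtain a polynomial $\lambda$, computed with $O(\log^2P)$ multiplications, such that
$$|\lambda(y)-\log y|\le P^{O(1)}2^{-2P}\qquad(|y-1|\le\tfrac18).$$

*The exponential.* For $|z|\le1/100$, iterate $y\mapsto y(1+z-\lambda(y))$ from $y=1$. A step replaces the residual $d=z-\log y$ by one of modulus at most $|d|^2+P^{O(1)}2^{-2P}$. Hence the iterates stay in $|y-1|\le\frac18$, and $O(\log P)$ steps give $e^z$ to within $2^{-P}$. The total is $O(\log^3P)$ multiplications. ∎
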